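# A SOCP CERTIFICATE AND A GOLDEN-RATIO BOUND FOR QUADRATIC PROGRAMS WITH ONE NEGATIVE EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for the generalized trust-region subproblem search through the possible active sets, of which there are $2^s$ for $s$ constraints. We show that half of the active set suffices when the feasible region is a polytope and the Hessian has exactly one negative eigenvalue. This case is NP-hard, and we do not restrict the dimension or the rank of the Hessian. With $\varphi=(1+\sqrt5)/2$, such a problem has at most $\varphi^s$ strict local minimizers. For rational data, a deterministic algorithm finds an exact global minimizer in time $\varphi^s$ times a polynomial. The algorithm bisects along one coordinate and uses a second-order cone certificate to discard half of the interval at every step. For fixed $k$, only $O(s^{\lfloor k/2\rfloor})$ strict local minimizers have at most $k$ active constraints, and this order is attained for $k\ge2$. We also record that the base $\varphi$ applies to ball and reverse-ball constraints when at least one ball is present and the Hessian is a multiple of the identity. The general problem remains open.

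## 1. Introduction

The generalized trust-region subproblem is

$$
\begin{aligned}
\min\quad & x^TQx+q^Tx\\
\text{s.t.}\quad & \|x-w_i\|\le d_i,\quad i=1,\dots,m,\\
& \|x-w_i\|\ge d_i,\quad i=m+1,\dots,m+p,\\
& Ax\le b,
\end{aligned}\tag{GTRS}
$$

where $x\in\mathbb R^n$, $Q$ is symmetric and $A\in\mathbb R^{s\times n}$. Throughout, the feasible region is nonempty and bounded.

Zhou, Lu, Tian and Tang [22] diagonalized $Q$ to obtain a second-order cone programming (SOCP) relaxation and embedded it in a spatial branch-and-bound method. Their method returns an $\epsilon$-optimal solution, and its iteration bound is exponential in $n$. Bienstock and Michalka [6] and Beck and Pan [4] instead search through active sets. This removes the exponential dependence on $n$, but leaves up to $2^{m+p+s}$ candidates. It is natural to ask whether diagonalization and spatial branching can lower the base of this exponential.

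The question already arises when $m=p=0$ and $Q$ has one negative eigenvalue. Pardalos and Vavasis [15] proved that this case is NP-hard. Vavasis [20] gave an approximation scheme, but its running time grows as a power of $1/\epsilon$. One can also fix the concave coordinate and trace the solutions of the resulting parametric convex program, as in Best and Ding [5]. However, parametric convex quadratic programs can pass through all $2^s$ active sets [8].

The corresponding counting problem has the same barrier. The active sets of strict local minimizers of a quadratic program form an antichain, so there are at most $\binom{s}{\lfloor s/2\rfloor}$ of them. Bomze, Schachinger and Ullrich [7] discuss this bound and give exponential lower bounds. For concave objectives, McMullen's upper bound theorem [13] reduces the base to $\varphi$, because only vertices matter. That argument does not cover indefinite objectives. Their minimizers can lie on faces of large dimension, and a simplex with $s$ facets has $2^s-1$ nonempty faces. We know of no earlier bound with base below $2$, either for counting or for exact optimization, that covers every Hessian with one negative eigenvalue.

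### 1.1. Solving the problem by fixing half of the active constraints

Sections 2 and 3 treat the case in which $m=p=0$ and $Q$ has exactly one negative eigenvalue. Symmetric Gaussian elimination gives a nonsingular change of variables that makes $Q$ diagonal. For rational data, this change is rational and takes polynomial time. Keeping the same letters for the transformed data, we obtain

$$
\min\ f(y)=\sum_{j=1}^n\lambda_jy_j^2+q^Ty
\qquad\text{s.t.}\quad y\in P=\{y:Ay\le b\},\tag{QP1}
$$

where $Q=\mathrm{Diag}(\lambda)$, $\lambda_1<0$ and $\lambda_2,\dots,\lambda_n\ge0$.

**Definition 1.1.** Let $Z(v)$ be the set of constraints active at $v\in P$. The point $v$ is *regular* if $Q$ is positive definite on $\ker A_{Z(v)}$. This includes the case in which the kernel is $\{0\}$.

We show that the active set of a regular minimizer $v$ contains two disjoint subsets with the following property. Fixing the first subset at equality excludes every better point with $y_1\ge v_1$. Fixing the second excludes every better point with $y_1\le v_1$. It is enough to guess the smaller subset.

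The problem on the resulting face can still be nonconvex, with many local minimizers on the other side of $v$. Nevertheless, a second-order cone certificate locates $v_1$ by bisection.

### 1.2. Contributions and the outline of the paper

First, we prove the splitting property just described. Second, we deduce that (QP1) has at most $\varphi^s$ strict local minimizers, and we give a sharper bound in terms of the number of active constraints. Third, we construct the certificate. These results are in Section 2. Fourth, Section 3 gives an exact deterministic algorithm for rational instances of (QP1), with running time $O^*(\varphi^s)$. Section 4 shows that the sharper counting bound has the right order. It also treats the case $Q=\lambda I_n$ with ball and reverse-ball constraints. Proofs are in the Appendix.

Several ingredients have precedents. Choosing the smaller of two halves is the idea behind the upper bound theorem [13, 17], which Alon and Kalai [1] connected with set-pair inequalities. Our count uses the disjoint-events argument for Tuza's inequality [19]. The matrix inequality behind Theorem 2.2 is related to the projection lemma [10]. Certificates that add products of constraints to a positive semidefinite form are standard [18]. The new steps are the splitting at minimizers that need not be vertices, and the proof that the certificate always exists on one side of such a minimizer.

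**Notation.** We write $[s]=\{1,\dots,s\}$ and $\sigma(y)=b-Ay$. For $T\subseteq[s]$, the matrix $A_T$ consists of the rows indexed by $T$, and
$$P_T=\{y\in P:\sigma_i(y)=0\text{ for all }i\in T\}.$$
The first unit vector is $e_1$. The notation $O^*$ suppresses a factor polynomial in the input size.

## 2. A second-order cone certificate

Only regular points need to be considered.

**Lemma 2.1.** *Every strict local minimizer of (QP1) is regular, and at least one global minimizer is regular.*

For $T\subseteq[s]$ and $\kappa\in\{+1,-1\}$, let $\mathcal N(T,\kappa)$ be the set of $\nu\in\mathbb R^s$ satisfying

$$
\nu_i\ge0\quad(i\notin T),\qquad
\sum_{j=2}^n\frac{(A^T\nu)_j^2}{4\lambda_j}\le\lambda_1+\kappa(A^T\nu)_1 .\tag{SOC}
$$

If $\lambda_j=0$, the corresponding term is omitted and we require $(A^T\nu)_j=0$. Thus $\mathcal N(T,\kappa)$ is described by linear constraints and one second-order cone constraint. Minimizing over $d_2,\dots,d_n$ shows that the second condition in (SOC) is equivalent to

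$$
d^TQd+\kappa d_1\,\nu^TAd\ge0\qquad\text{for all }d\in\mathbb R^n.\tag{1}
$$

The sign conditions give $\nu^T\sigma(y)\ge0$ for all $y\in P_T$.

We say that $(T,\kappa)$ *captures* $v$ if $v\in P_T$ and some $\nu\in\mathcal N(T,\kappa)$ satisfies $\nu^T\sigma(v)=0$. In that case, (1) gives

$$
(y-v)^TQ(y-v)\ge\kappa(y_1-v_1)\,\nu^T\sigma(y)\qquad\text{for all }y.\tag{2}
$$

**Theorem 2.2.** *For every regular point $v$ of (QP1), there are disjoint sets $B_{+1}(v),B_{-1}(v)\subseteq Z(v)$ such that $(T,\kappa)$ captures $v$ whenever*
$$B_\kappa(v)\subseteq T\subseteq Z(v).$$

Inequality (2) implies that a pair $(T,\kappa)$ captures at most one strict local minimizer. This yields the following bounds.

**Theorem 2.3.** *Problem (QP1) has at most $\varphi^s$ strict local minimizers. For every $k$, at most*
$$2\sum_{i=0}^{\lfloor k/2\rfloor}\binom si$$
*of them have $k$ or fewer active constraints.*

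Neither bound depends on $n$. The next example shows that the base $\varphi$ cannot be lowered below $\sqrt2$. It uses the tent-map expansion of a parabola [21] and is related to the exponential parametric programs of Murty [14].

**Example 1.** For $L\ge1$, minimize $y_0-y_0^2-\sum_{j=1}^L4^{-j}y_j$ subject to the $s=2L+1$ inequalities
$$
y_j\le2y_{j-1},\qquad y_j\le2-2y_{j-1}\quad(j=1,\dots,L),\qquad y_L\ge0.
$$
These force all variables into $[0,1]$. By telescoping, the objective equals
$$
\sum_{j=1}^L4^{-j}(2y_{j-1}-y_j)(2-2y_{j-1}-y_j)+4^{-L}y_L(1-y_L).
$$
It vanishes exactly when $y_j=\min\{2y_{j-1},2-2y_{j-1}\}$ for all $j$ and $y_L\in\{0,1\}$. There is one such point for each $y_0\in2^{-L}\mathbb Z\cap[0,1]$. Hence there are $2^L+1$ isolated global minimizers.

To find a captured minimizer, we use the slice problem

$$
\min\{f(y):y\in P_T,\ \kappa y_1=t\}.\tag{$S_t$}
$$

This is a convex quadratic program, because $y_1$ is fixed. Every solution $y$ has multipliers $(\mu,\rho)$ with

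$$
\nabla f(y)+A^T\mu=\rho\kappa e_1,\qquad
\mu_i\ge0\ \ (i\notin T),\qquad \mu^T\sigma(y)=0.\tag{3}
$$

For any choice of these multipliers, consider the feasibility problem

$$
\text{find }\nu\in\mathcal N(T,\kappa)\text{ such that }\nu^T\sigma(y)\le\rho.\tag{TEST}
$$

**Theorem 2.4.** *Let $y$ solve $(S_t)$, with multipliers satisfying (3).*

1. *If (TEST) is feasible, then $f(y')\ge f(y)$ for all $y'\in P_T$ with $\kappa y_1'\ge t$.*
2. *If $(T,\kappa)$ captures a local minimizer $v$ of (QP1) and $t>\kappa v_1$, then (TEST) is feasible.*

Thus a feasible test discards the part of the face above $t$. An infeasible test shows that no captured minimizer lies below $t$.

## 3. A certificate based bisection algorithm

The algorithm needs a small family of faces that includes one capturing a global minimizer. The next lemma provides it. Its proof uses a standard blockwise greedy construction; compare the set-inclusion families in [9].

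**Lemma 3.1.** *In deterministic time $O^*(\varphi^s)$, one can list a family $\mathcal T$ of subsets of $[s]$ with the following property. Whenever $B\subseteq Z\subseteq[s]$ and $2|B|\le|Z|$, some $T\in\mathcal T$ satisfies $B\subseteq T\subseteq Z$.*

Suppose the data are rational. Scale the objective and the constraints so that they are integral. Let $D\ge1$ bound the absolute values of all entries, and put
$$\Delta=(2n)!\,(2D)^{2n}.$$

The algorithm has three steps.

1. **Face selection.** Choose $T\in\mathcal T$ and a direction $\kappa$.
2. **Bisection.** Use (TEST) to halve the range of $\kappa y_1$ repeatedly, recording every slice solution.
3. **Exact recovery.** Identify the remaining rational value of $\kappa y_1$ by continued fractions.

**Algorithm 1. An exact algorithm for (QP1).**

**Require:** An integral instance of (QP1) and a family $\mathcal T$.

1. For each $T\in\mathcal T$ with $P_T\ne\emptyset$ and each $\kappa\in\{+1,-1\}$, perform Lines 2–6.
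2. Compute the range $[l,u]$ of $\kappa y_1$ over $P_T$.
3. While $u-l\ge\Delta^{-2}$, perform Lines 4–5.
4. Set $t=(l+u)/2$. Solve $(S_t)$, record its solution $y$, and compute multipliers satisfying (3).
5. If (TEST) is feasible, set $u=t$. Otherwise set $l=t$.
6. Choose a rational $t\in[l,u]$ of least denominator. Solve $(S_t)$ and record its solution.
7. Return a recorded point of least objective value.

**Lemma 3.2.** *For each pair $(T,\kappa)$, Lines 2–6 take polynomial time in the bit model. If $(T,\kappa)$ captures a regular global minimizer, these lines record a global minimizer.*

**Theorem 3.3.** *Consider (QP1) with rational data, so that $P$ is a nonempty polytope and $Q$ has exactly one negative eigenvalue.*

1. *With the family of Lemma 3.1, Algorithm 1 returns an exact global minimizer in $O^*(\varphi^s)$ bit operations.*
2. *Suppose some regular global minimizer has at most $k$ active constraints. With $\mathcal T$ consisting of all sets of size at most $k/2$, Algorithm 1 returns an exact global minimizer in $O^*\big(\sum_{i\le k/2}\binom si\big)$ bit operations.*

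For comparison, direct enumeration under the assumption in part 2 examines all sets of size at most $k$.

## 4. Sharpness and a class with ball constraints

### 4.1. Minimizers with few active constraints

The second bound of Theorem 2.3 has the correct exponent. The construction is a deformed product in the sense of Amenta and Ziegler [2], arranged so that the relevant vertices project onto a parabola.

**Proposition 1.** *For all positive integers $N$ and $L$, there is an instance of (QP1) with $s=L(N+4)$ constraints and exactly $N^L$ global minimizers. Each has exactly $2L$ active constraints.*

Take $L=\lfloor k/2\rfloor$. For every fixed $k\ge2$, the largest possible number of strict local minimizers with at most $k$ active constraints is then $\Theta(s^{\lfloor k/2\rfloor})$.

### 4.2. The subproblem of sparse source localization

The source localization subproblems in [4, 22] have $Q=\lambda I_n$. The base $\varphi$ applies to them for a simpler reason. The result combines the edge property of reverse convex programs [11] with the upper bound theorem, and we claim no new technique for it. A related reduction for covering by balls appears in [16].

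Replace $\|x\|^2$ by a variable $t$. The constraints of (GTRS) then define a polyhedron $\mathcal P\subseteq\mathbb R^{n+1}$ with $M=m+p+s$ inequalities. The relaxation of [22] becomes

$$
\min\{\lambda t+q^Tx:(x,t)\in\mathcal P,\ \|x\|^2\le t\}.\tag{4}
$$

**Proposition 2.** *Suppose $Q=\lambda I_n$ and $m\ge1$. From an exact solution of (4), one can obtain a global minimizer of (GTRS) using $O^*(\varphi^M)$ arithmetic operations, comparisons and square roots.*

## 5. Conclusion

For a quadratic program over a polytope with one negative eigenvalue, at most half of the active constraints and one sign determine a strict local minimizer. For a regular global minimizer, the same information lets us solve the problem in polynomial time. This lowers the base from $2$ to $\varphi$ for both counting and exact optimization. The best base for the counting problem lies between $\sqrt2$ and $\varphi$.

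We have not obtained a base below $2$ for all of (GTRS). With two negative eigenvalues, the directions of negative curvature no longer split into two convex cones. With a general Hessian and an active ball, fixing the ball constraint at equality can make the slice problems nonconvex. Both extensions remain open.

## Appendix

**Proof of Lemma 2.1.** Let $v$ be a local minimizer and let $d\in\ker A_{Z(v)}$. The points $v+\theta d$ are feasible for all sufficiently small $|\theta|$. Hence $\nabla f(v)^Td=0$ and $d^TQd\ge0$. If $d\ne0$ and $d^TQd=0$, then $f$ is constant on this line. This is impossible for a strict local minimizer.

Now choose a global minimizer $v$ with as many active constraints as possible. If such a direction $d$ existed, we could follow it until a new constraint became active, because $P$ is bounded. The resulting point would be a global minimizer with more active constraints. Thus $v$ is regular. $\square$

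**Proof of Theorem 2.2.** Put $Z=Z(v)$ and $V=\ker A_Z$. Since $Q$ is positive definite on $V$, we can write
$$
e_1=h+\ell,\qquad \ell\in V,\qquad h^TQw=0\quad\text{for all }w\in V.
$$
Define $g=Qh$ and $\alpha=-h^TQh$. From $\lambda_1=h^TQh+\ell^TQ\ell$ we obtain
$$
0\le\ell^TQ\ell<\alpha.
$$

Consider the symmetric bilinear form
$$
H(d,d')=d^TQd'+\frac{(g^Td)(g^Td')}{\alpha}.
$$
We claim that $H$ is positive semidefinite. Write $d=\theta h+w$ with $h^TQw=0$. Then $H(d,d)=w^TQw$. If this were negative, $Q$ would be negative definite on the plane spanned by $h$ and $w$. That is impossible, since $Q$ has only one negative eigenvalue.

Because $g^T\ell=0$, we have
$$
H(\ell,\ell)=\ell^TQ\ell<\alpha,\qquad H(\ell,d)=\ell^TQd=\lambda_1d_1-g^Td.
$$
The Cauchy–Schwarz inequality for $H$ therefore gives
$$
(\lambda_1d_1-g^Td)^2\le\alpha H(d,d)=\alpha\,d^TQd+(g^Td)^2.
$$
After rearranging,
$$
d^TQd+\frac{2\lambda_1}{\alpha}\,d_1\,g^Td\ \ge\ \frac{\lambda_1^2d_1^2}{\alpha}\ \ge\ 0.\tag{5}
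$$

The vector $g$ is orthogonal to $V$, so it lies in the row space of $A_Z$. Choose $\bar\nu\in\mathbb R^s$, supported on $Z$, with $A^T\bar\nu=2\lambda_1g/\alpha$. By (5), the vector $\nu=\kappa\bar\nu$ satisfies (1) for either sign $\kappa$. Define
$$
B_\kappa(v)=\{i:\kappa\bar\nu_i<0\}.
$$
These two sets are disjoint subsets of $Z$. If $B_\kappa(v)\subseteq T\subseteq Z$, then $v\in P_T$ and $\kappa\bar\nu\in\mathcal N(T,\kappa)$. Also $\bar\nu^T\sigma(v)=0$. Thus $(T,\kappa)$ captures $v$. $\square$

**Proof of Theorem 2.3.** Suppose $(T,\kappa)$ captures two distinct strict local minimizers $v$ and $v'$. Label them so that $\kappa v_1'\ge\kappa v_1$. Since $v'\in P_T$, inequality (2) gives $(v'-v)^TQ(v'-v)\ge0$. Hence $f$ is convex on $[v,v']$. A convex function on a segment cannot have strict local minima at both endpoints. Therefore each pair captures at most one strict local minimizer. In particular, there are finitely many of them.

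Let $\pi=\varphi^{-2}$, so that $1-\pi=\varphi^{-1}$. Form a random set $T$ by including each index independently with probability $\pi$. For fixed $\kappa$, Lemma 2.1 and Theorem 2.2 show that the events
$$
B_\kappa(v)\subseteq T\subseteq Z(v),
$$
indexed by the strict local minimizers $v$, are pairwise disjoint. Writing $z(v)=|Z(v)|$, we get
$$
\sum_v\pi^{|B_\kappa(v)|}(1-\pi)^{s-z(v)}\le1.\tag{6}
$$
Since $|B_{+1}(v)|+|B_{-1}(v)|\le z(v)$, the arithmetic–geometric mean inequality gives
$$
\tfrac12\big(\pi^{|B_{+1}(v)|}+\pi^{|B_{-1}(v)|}\big)\ge\pi^{z(v)/2}=\varphi^{-z(v)}.
$$
Averaging (6) over the two signs yields $\sum_v\varphi^{-s}\le1$. This proves the first bound.

If $z(v)\le k$, choose $\kappa$ with $|B_\kappa(v)|\le k/2$. The pair $(B_\kappa(v),\kappa)$ captures $v$ and so determines it. Counting these pairs proves the second bound. $\square$

**Proof of Theorem 2.4.** For every $y'\in P_T$, the conditions (3) give
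$$
\nabla f(y)^T(y'-y)=\rho\kappa(y_1'-y_1)+\mu^T\sigma(y')\ge\rho\kappa(y_1'-y_1).\tag{7}
$$

For part 1, let $\nu$ solve (TEST). Put $d=y'-y$ and $\delta=\kappa d_1\ge0$. By (1),
$$
d^TQd\ge\delta\big(\nu^T\sigma(y')-\nu^T\sigma(y)\big).
$$
Adding (7), we obtain
$$
f(y')-f(y)\ge\delta\big(\rho-\nu^T\sigma(y)+\nu^T\sigma(y')\big)\ge0.
$$

For part 2, let $\nu$ witness that $(T,\kappa)$ captures $v$. Put $d=y-v$ and $\delta=\kappa d_1>0$. Since $v$ is a local minimizer and $P$ is convex, $\nabla f(v)^Td\ge0$. Applying (7) with $y'=v$, and then (2), gives
$$
\rho\delta\ge\nabla f(y)^Td=\nabla f(v)^Td+2d^TQd\ge2\delta\,\nu^T\sigma(y).
$$
As $\nu^T\sigma(y)\ge0$, it follows that $\rho\ge\nu^T\sigma(y)$. Thus $\nu$ solves (TEST). $\square$

**Proof of Lemma 3.1.** Partition $[s]$ into six blocks, each of size at most $\lceil s/6\rceil$. Fix a block of size $h$ and integers $0\le\beta\le\zeta\le h$. Consider all pairs $B\subseteq Z$ within the block with $|B|=\beta$ and $|Z|=\zeta$. There are at most $3^h$ such pairs. Say that $T$ *covers* a pair if $B\subseteq T\subseteq Z$.

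A random subset of the block, with inclusion probability $\varphi^{-2}$, covers each pair with probability
$$
\theta=\varphi^{-(2\beta+h-\zeta)}.
$$
So, for any collection of these pairs, some subset covers at least a fraction $\theta$ of them. Repeatedly choose a subset that covers as many uncovered pairs as possible. All pairs are covered after at most $\lceil(1+h\ln3)/\theta\rceil$ steps.

Each step takes time $O^*(2^h3^h)$. There are at most $2^h$ steps, since no subset is chosen twice. Constructing these families for all blocks and all $\beta,\zeta$ therefore takes time $O^*(12^{s/6})$. This is $O^*(\varphi^s)$, because $12<\varphi^6$.

For each profile $(\beta_i,\zeta_i)_{i=1}^6$ with $2\sum_i\beta_i\le\sum_i\zeta_i$, list all unions of one set from each of the six corresponding families. Up to a polynomial factor, the number of unions is at most
$$
\varphi^{\,2\sum_i\beta_i+s-\sum_i\zeta_i}\le\varphi^s.
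$$
There are at most $(s+1)^{12}$ profiles. Every pair in the statement has one of these profiles and is covered by one of the unions. $\square$

**Proof of Lemma 3.2.** The initial endpoints $l,u$ are optimal values of linear programs and have polynomial encoding length. Since $\log\Delta$ is polynomially bounded, there are polynomially many bisection steps. Every trial value also has polynomial encoding length.

Convex quadratic programs with rational data can be solved exactly in polynomial time, including detection of infeasibility and unboundedness [12]. This applies to $(S_t)$. Multipliers satisfying (3) are then found by linear programming. To decide (TEST), minimize the convex quadratic
$$
\sum_{j:\lambda_j>0}\frac{(A^T\nu)_j^2}{4\lambda_j}-\lambda_1-\kappa(A^T\nu)_1
$$
subject to the linear conditions in (TEST). The test is feasible exactly when this program is unbounded below or has a nonpositive minimum. Continued fractions carry out the rational recovery in polynomial time. This proves the running-time claim.

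Now suppose $(T,\kappa)$ captures a regular global minimizer $v$, and put $t^*=\kappa v_1$. Choose $I\subseteq Z(v)$ so that the rows of $A_I$ form a basis of the row space of $A_{Z(v)}$. For some $\xi$,
$$
\begin{pmatrix}2Q&A_I^T\\A_I&0\end{pmatrix}
\begin{pmatrix}v\\\xi\end{pmatrix}
=\begin{pmatrix}-q\\b_I\end{pmatrix}.
$$
Regularity makes this integral matrix nonsingular. Its order is at most $2n$, and its entries have absolute value at most $2D$. By Cramer's rule, $t^*$ has denominator at most $\Delta$.

We claim that, at every stage, either a global minimizer has been recorded or $t^*\in[l,u]$. This holds initially because $v\in P_T$. Consider a trial value $t$.

- If $t>t^*$, the test is feasible by Theorem 2.4(2). The update $u=t$ preserves the claim.
- If $t=t^*$, then $v$ is feasible for $(S_t)$. The recorded solution is therefore globally optimal.
- If $t<t^*$ and the test is feasible, Theorem 2.4(1) gives $f(y)\le f(v)$. Again the recorded solution is globally optimal.
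- If $t<t^*$ and the test is infeasible, the update $l=t$ preserves the claim.

Suppose no global minimizer has been recorded when the loop ends. Then $t^*\in[l,u]$ and $u-l<\Delta^{-2}$. Distinct rationals with denominators at most $\Delta$ differ by at least $\Delta^{-2}$. Hence Line 6 selects $t^*$ and records a global minimizer. $\square$

**Proof of Theorem 3.3.** By Lemma 2.1, there is a regular global minimizer $v$. By Theorem 2.2, one sign $\kappa$ satisfies $2|B_\kappa(v)|\le|Z(v)|$. The family of Lemma 3.1 contains a set $T$ with $B_\kappa(v)\subseteq T\subseteq Z(v)$, and $(T,\kappa)$ captures $v$. By Lemma 3.2, a global minimizer is recorded. All recorded points are feasible, so the returned point is globally optimal. There are $O^*(\varphi^s)$ pairs, and each takes polynomial time.

For part 2, choose $v$ with $|Z(v)|\le k$ and take $T=B_\kappa(v)$ in the same argument. $\square$

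**Proof of Proposition 1.** Use variables $(t_l,u_l)$ for $l=1,\dots,L$. Set $t_{L+1}=u_{L+1}=0$ and $c=3(N+1)$. Minimize $u_1-t_1^2$ subject to the following $N+4$ constraints for each $l$:
$$
\tfrac12\le t_l\le N+\tfrac12,\qquad u_l\le(N+1)^2,
$$
$$
u_l\ge(2i+1)t_l-i(i+1)+\frac{u_{l+1}}{c^2}-(-1)^i\frac{t_{l+1}}c,
\qquad i=0,\dots,N.\tag{8}
$$
The Hessian has exactly one negative eigenvalue.

Put $g_l=u_l-t_l^2$ and $a_{l,i}=i+(-1)^it_{l+1}/c$. Since $0\le t_{l+1}/c<1/3$,
$$
a_{l,0}<\tfrac12<a_{l,1}<\dots<a_{l,N}<N+\tfrac12<a_{l,N+1}.
$$
Expanding the product shows that (8) is equivalent to
$$
g_l\ge\frac{g_{l+1}}{c^2}-(t_l-a_{l,i})(t_l-a_{l,i+1}).\tag{9}
$$
Choosing $i$ with $t_l\in[a_{l,i},a_{l,i+1}]$ gives $g_l\ge g_{l+1}/c^2$. Since $g_{L+1}=0$, every $g_l$ is nonnegative. In particular, the feasible region is bounded.

If $g_1=0$, then all $g_l$ vanish, and (9) forces $t_l\in\{a_{l,1},\dots,a_{l,N}\}$ for every $l$. Conversely, choose such values successively for $l=L,\dots,1$, and set $u_l=t_l^2$. All constraints hold. At each level, exactly two of the inequalities (9) are active, and the three bounds are strict. These $N^L$ distinct points are precisely the global minimizers. $\square$

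**Proof of Proposition 2.** Let $C=\{(x,t):t\ge\|x\|^2\}$, let $\Gamma$ be its boundary, and put $\ell(x,t)=\lambda t+q^Tx$. Problem (GTRS) minimizes $\ell$ over $\mathcal P\cap\Gamma$. Since $m\ge1$, the set $\mathcal P\cap C$ is compact. Every line meets $\Gamma$ in at most two points.

Let $\bar z$ solve (4). If $\bar z\in\Gamma$, we are done. Otherwise $\bar z$ is interior to $C$ and hence minimizes $\ell$ over all of $\mathcal P$. If $\mathcal P$ contains a line, then $\ell$ is constant on the parallel line through $\bar z$. That line leaves $C$, so it meets $\Gamma$ at an optimal solution.

We may therefore assume that $\mathcal P$ is pointed. It is not a single point, since $\mathcal P\cap\Gamma\ne\emptyset$. Let $z^*$ solve (GTRS). There are two cases.

First suppose $\ell(z^*)>\ell(\bar z)$. The polyhedron $\mathcal P'=\mathcal P\cap\{\ell\le\ell(z^*)\}$ lies in $C$. Otherwise, a segment from $\bar z$ to a point of $\mathcal P'\setminus C$ would cross $\Gamma$ at a value below $\ell(z^*)$. Every point of $\Gamma$ is extreme in $C$, so $z^*$ is a vertex of $\mathcal P'$. Hence it lies on an edge of $\mathcal P$.

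Next suppose $\ell(z^*)=\ell(\bar z)$, and let $G$ be the face of $\mathcal P$ minimizing $\ell$. If $G$ is unbounded, the ray from $\bar z$ parallel to an unbounded edge of $G$ stays in $G$ and meets $\Gamma$. If $G$ is bounded, some vertex of $G$ lies outside the interior of $C$, because $z^*\in G\cap\Gamma$. The segment from $\bar z$ to that vertex meets $\Gamma$.

It thus suffices to intersect $\Gamma$ with the lines containing edges of $\mathcal P$, their parallels through $\bar z$, and the lines joining $\bar z$ to vertices. We keep the best feasible intersection point.

It remains to list the vertices and edges. Relax the right-hand sides lexicographically. The resulting simple polyhedron has $O(\varphi^M)$ vertices by the upper bound theorem [13] and the inequality $\binom{N-j}{j}\le\varphi^N$. If it is unbounded, one extra facet is added for this count. Reverse search [3] lists its bases with polynomial work per basis. Its normal fan refines that of $\mathcal P$. Hence every vertex of $\mathcal P$ is defined by one of these bases, and every edge line is defined by one of them with a row removed. The total work is $O^*(\varphi^M)$. $\square$
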